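# Do Bounded-Rational Traders Add Up? Herding, Gorman Form and the Existence of the Invisible Hand

Claude

*Autonomous unpublished manuscript*

### (or, What the Temperature of a Market Measures)

**Abstract.** Halperin and Feldshteyn describe a market by one bounded-rational free-energy agent, the Invisible Hand, whose position is the sum of the positions of all traders. We ask when such an agent exists. We consider finitely many free-energy traders with a common discount factor, a finite horizon of at least two dates, and positions with square-integrable densities and exponential moments. Their costs may be path-dependent and their errors arbitrarily dependent. The agent must reproduce their total under every exogenous signal. We prove that its temperature is at most the sum of the traders' temperatures. Equality holds exactly for a perfect herd, in which all traders make the same errors up to scale. Otherwise, every one-step free energy that is analytic in past positions must be affine in them, with a common slope. Consequently, if even one mean-variance trader pays a proportional fee or cannot sell short, the Invisible Hand exists if and only if the entire crowd is a herd. For independent traders with analytic free energies we give a necessary and sufficient condition. It includes a zeroth law: every non-Gaussian trader has the temperature of the market.

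## 1 Introduction

This paper studies when a crowd of bounded-rational traders can be replaced by a single bounded-rational agent. The answer is governed by one number, the ratio of the traders' total temperature to the temperature of the market (see Eq. (12) and Theorem 1).

The question comes from the model of Halperin and Feldshteyn (HF) [1]. Their market agent maximizes a free energy, that is, an expected reward minus an information cost priced at a temperature $\tau=1/\beta$. It is meant to be the *sum* of all investors. HF use the same free-energy model for an individual investor, regard additivity as built into the construction, and propose the fitted $\beta$ as an index of market rationality.

Positions certainly add. It does not follow that a sum of optimal policies is an optimal policy, even if the market agent may have any cost, prior and temperature. Under the assumptions of Sect. 3, we prove the following.

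1. **A dichotomy (Theorem 1).** If the market agent exists, then $\tau\le\sum_i\tau_i$, with equality exactly for a perfect herd. Otherwise the traders' one-step free energies, if analytic in past positions, are affine in them with a common slope. Nothing is assumed about the dependence between traders or the smoothness of the market agent.
2. **A zeroth law (Theorem 2).** Independent traders with analytic free energies add up if and only if this affine form holds, all non-Gaussian traders have the market's $\beta$, and $\sum_i(\beta_i-\beta)\operatorname{Cov}h^i=0$. Here $h^i$ is the position path of trader $i$ in the absence of a signal.
3. **One friction forces a herd (Theorem 3).** If one mean-variance trader pays a proportional fee or is long-only, the market agent exists only for a perfect herd.
4. **Size does not help (Theorem 4).** Without discounting, replicate independently a group of traders for which the affine form fails. Agents with uniformly Lipschitz mean policies cannot match this crowd even per capita.

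### 1.1 Outline of the approach

We probe the crowd with news that may or may not arrive. The value of this news to a single agent is a function of its past positions, so the pair (positions, value) lies on a *graph*.

Matching mean trades forces free energies to add. This makes the law of the market's pair a fractional convolution of the laws of the traders' pairs, with exponents $\tau_i/\tau$. A covariance identity shows that the total exponent $W$ is at least one, and equals one only for a herd. Plancherel's theorem shows that for $W>1$ such a convolution of analytic graphs can lie on a graph only if they are parallel hyperplanes.

### 1.2 Insights for market rationality

HF motivate the bounded rationality of the market by the heterogeneity of its members. In our setting heterogeneity cannot produce it. By the bound $\tau\le\sum_i\tau_i$, a fixed number of nearly rational traders has a nearly rational market agent or none.

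What heats a market is correlation. For $n$ identical frictionless single-asset traders whose errors have correlation $\varrho$, we find $\beta=\beta_1/(1+(n-1)\varrho)$. A fall in market-implied rationality may therefore reflect herding alone.

Sect. 2 discusses earlier work and Sect. 3 sets up the model. Sect. 4 derives the dichotomy. Sects. 5–7 treat independent traders, mean-variance traders and large crowds. Sect. 8 discusses limitations, and Sect. 9 concludes. Two appendices contain calculations for mean-variance traders.

## 2 Related work

### 2.1 When is there a representative agent?

Gorman [3] showed that consumer demand aggregates when indirect utilities are affine in wealth with a common slope. Jackson and Yariv [4] give more recent non-existence results. In our affine case, free energy takes the place of indirect utility and past positions take the place of wealth. We do not, however, assume that demand is invariant under redistribution. That invariance can fail, as a herd paying fees shows.

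### 2.2 Populations of bounded-rational agents

The closest results we know are those of Golman [5, 6]. He shows that a heterogeneous population of quantal responders is generally not represented by an agent with independent, identically distributed payoff noise, and that a fitted rationality parameter is biased. These results concern *averages* of static choice probabilities.

Lee, Kondor and Ngo [7] compose agents by logarithmic pooling. Gottwald and Braun [8] and García-Azpeitia [9] start from a free energy for the whole population. We know of no earlier characterization for the *sum* of the actions of dynamic free-energy agents, either independent or dependent.

### 2.3 Risk sharing and affine dynamics

The rule $\tau=\sum_i\tau_i$ parallels the addition of risk tolerances in Wilson's syndicates [10] and in the inf-convolution of entropic risk measures [11]. It is also classical that independent affine processes with a common slope add [12]; see [13] for affine processes in discrete time. Both mechanisms are thus familiar ways to build an aggregate. Our contribution is the converse, that under our assumptions there is no third mechanism.

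### 2.4 Tools

The Fourier argument in Sect. 4.4 follows the idea of Beurling–Helson type theorems [14, 15]: a curved phase spreads the Fourier transform. Sect. 5.2 uses the method of the Darmois–Skitovich theorem [16].

## 3 Traders and crowds

### 3.1 Signals and rewards

There are $d$ assets and dates $t=1,\dots,T$, with $T\ge2$. A trader holds $h_t\in\mathbb R^d$ shares after trading at date $t$, and $h_0$ is fixed. We write $h_{<t}=(h_1,\dots,h_{t-1})$ and $h=(h_1,\dots,h_T)$.

A *signal* is a finite event tree with one root at date 1, positive branch probabilities, and a vector $\alpha_t$ of expected price changes at each date-$t$ node. The current node is public, and its evolution does not depend on trades. We write $\mathbb E_t$ for the average over the next node.

The one-period reward is $\alpha_t\cdot h_t-c_t(h_{\le t})$. The cost $c_t$ is any measurable function, with the value $+\infty$ allowed to express constraints. The discount factor $\gamma\in(0,1]$ is common to all traders and the market agent.

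### 3.2 Free energy

Given a prior policy $\pi_0(dh_t\mid h_{<t})$ and a temperature $\tau=1/\beta\in(0,\infty)$, the free energy obeys the G-learning recursion [1, 2]

$$
\mathcal F_t=\tau\log\int\pi_0(dh_t\mid h_{<t})\,e^{\beta(\alpha_t\cdot h_t-c_t+\gamma\mathbb E_t\mathcal F_{t+1})},\qquad \mathcal F_{T+1}=0. \tag{1}
$$

The optimal policy is the normalized integrand. We assume that (1) is finite for $\alpha=0$, and that the resulting law $P$ of $h$ satisfies $\mathbb E\,e^{C|h|}<\infty$ for every $C$. Unless stated otherwise, $\mathbb E$ and $\operatorname{Cov}$ refer to this *no-signal law*. Its transition kernels are $p_t(dh_t\mid h_{<t})$.

Let $F_t$ be $\mathcal F_t$ minus its no-signal value. Then

$$
F_t=\tau\log\mathbb E\big[e^{\beta(\alpha_t\cdot h_t+\gamma\mathbb E_tF_{t+1})}\,\big|\,h_{<t}\big],\qquad
\pi_t=p_t\,e^{\beta(\alpha_t\cdot h_t+\gamma\mathbb E_tF_{t+1}-F_t)} . \tag{2}
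$$

A trader is therefore just a pair $(\beta,P)$. Every such pair occurs, with prior $P$ and zero cost.

Put $C=\beta\max|\alpha_t|$ and $\Gamma_t=\mathbb E[\exp(C\sum_{s\ge t}|h_s|)\mid h_{<t}]\ge1$. Backward induction and Jensen's inequality give

$$
1/\Gamma_t\le e^{\beta F_t}\le\Gamma_t . \tag{3}
$$

Thus $F_t$ has all exponential moments. On each branch, the law of $h$ is equivalent to $P$, with a density that has all moments. This justifies the expectations below.

The *one-step free energy* is

$$
\Psi_t(\theta;h_{<t})=\tau\log\mathbb E\big[e^{\beta\theta\cdot h_t}\mid h_{<t}\big],\qquad\theta\in\mathbb R^d. \tag{4}
$$

It is the value of a signal $\theta$ that lasts for date $t$ only, and $\nabla_\theta\Psi_t$ is the mean position taken in response. We use three terms.

- A trader is *diffuse* if $h_{\le t}$ has a square-integrable density under $P$ for every $t$.
- It is *analytic at date $t$* if the law of $h_{<t}$ is carried by a connected open set on which every $\Psi_t(\theta;\cdot)$ has a real-analytic version.
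- It has *Gorman form at date $t$*, with slope $B_t=(B_{ts})_{s<t}$, if for every $\theta$, almost surely,

$$
\Psi_t(\theta;h_{<t})=A_t(\theta)+\sum_{s<t}B_{ts}(\theta)\cdot h_s . \tag{5}
$$

### 3.3 Mean-variance traders

Write $v=h_t-h_{t-1}$ for the trade. A *mean-variance trader* has a fixed Gaussian prior for $v$, with precision matrix $R\succ0$, and the cost

$$
c_t=\lambda\,h_t\cdot\Sigma h_t+h_t\cdot Mv+\operatorname{fee}(v),\qquad
\operatorname{fee}(v)=\nu^+\!\cdot v^++\nu^-\!\cdot v^-,\qquad h_t\in\mathcal C. \tag{6}
$$

Here $\lambda>0$, the matrices $\Sigma\succ0$ and $M\succeq0$ are symmetric, and $\nu^\pm\ge0$. The set $\mathcal C$ is $\mathbb R^d$ or, for a long-only trader, $[0,\infty)^d$. The trader is *frictionless* if $\nu^\pm=0$ and $\mathcal C=\mathbb R^d$.

These are the risk, permanent impact and fee terms of [1]. We count positions in shares, as in [17], and omit HF's instantaneous impact term and prescribed terminal position. We keep the kink of the fee and the constraint exactly. Appendix A shows that these traders are diffuse and satisfy the assumptions of Sect. 3.2.

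### 3.4 The Invisible Hand

A *crowd* consists of $n\ge2$ diffuse traders $(\beta_i,P^i)$ and, for each branch of each signal, a joint law of their paths $h^1,\dots,h^n$ with the marginals given by (2). The joint law is otherwise arbitrary and may vary with the signal.

An *Invisible Hand* of the crowd is a trader $(\beta,P)$ whose path has the law of

$$
H=h^1+\dots+h^n
$$

on every branch of every signal. It is not assumed to be diffuse or analytic. In Sects. 4 and 5, symbols without an index $i$ refer to this agent.

A crowd is a *herd* if there are deterministic paths $b^i$ such that, on every branch of every signal, almost surely

$$
\beta_1h^1-b^1=\dots=\beta_nh^n-b^n . \tag{7}
$$

## 4 Crowds with arbitrary dependence

Suppose that the crowd has an Invisible Hand, and put

$$
w_i=\tau_i/\tau,\qquad W=\sum_iw_i .
$$

### 4.1 Free energies add

Fix a signal $\alpha$ and scale it by $s\in\mathbb R$. Let $J(s)$ be the expectation of $\sum_t\gamma^{t-1}\alpha_t\cdot h_t$ over the tree and the optimal policy for $s\alpha$. If $F$ and $F'$ correspond to $s$ and $s'$, Eq. (2) gives

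$$
F_t'-F_t=\tau\log\int\pi_t(dh_t\mid h_{<t})\,e^{\beta[(s'-s)\alpha_t\cdot h_t+\gamma\mathbb E_t(F'_{t+1}-F_{t+1})]} .
$$

Applying Jensen's inequality at each date yields $F_1(s'\alpha)-F_1(s\alpha)\ge(s'-s)J(s)$. So $s\mapsto F_1(s\alpha)$ is convex with subgradient $J(s)$, and $F_1(\alpha)=\int_0^1J(s)\,ds$.

This holds for every trader. Mean positions add whatever the dependence, so $J=\sum_iJ^i$, and

$$
F_1(\alpha)=\sum_iF_1^i(\alpha)\quad\text{for every signal }\alpha. \tag{8}
$$

### 4.2 Probing with uncertain news

Fix $t\ge2$, vectors $a=(a_1,\dots,a_{t-1})$ and $\theta$, and numbers $q_1,\dots,q_{t-1}\in(0,\gamma)$. Consider a signal that is alive at date 1 and survives from $s$ to $s+1$ with probability $q_s/\gamma$. While alive, it equals $a_s$ at dates $s<t$ and $\theta$ at date $t$. It is zero once dead, and also after date $t$.

At dead nodes $F=0$. At live nodes,

$$
F_t=\Psi_t(\theta;h_{<t}),\qquad F_s=\tau\log\mathbb E\big[e^{\beta(a_s\cdot h_s+q_sF_{s+1})}\mid h_{<s}\big]\quad(s<t). \tag{9}
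$$

This recursion makes sense, and obeys (3), for all $q_s\in[0,1]$.

We remove the discounting one date at a time. Suppose (8) holds for the recursion (9) when $q_1=\dots=q_{s-1}=1$ and the other $q$'s lie in $(0,\gamma)$. For $s=1$ this is Sect. 4.1. The first $s$ steps of (9) then collapse to

$$
F_1=\tau\log\mathbb E\,e^{\beta(a_1\cdot h_1+\dots+a_s\cdot h_s+q_sF_{s+1})},
$$

where $F_{s+1}$ does not depend on $q_s$. By (3), this is real-analytic in $q_s\in\mathbb R$, for the agent and for each trader. Hence (8) extends to every real $q_s$, including $q_s=1$.

At $s=t-1$ we obtain, for all real $a$ and $q$,

$$
\log\mathbb E\,e^{a\cdot X+qY}=\sum_iw_i\log\mathbb E\,e^{a\cdot X_i+qY_i}, \tag{10}
$$

where

$$
X=\beta H_{<t},\quad Y=\beta\Psi_t(\theta;H_{<t}),\qquad X_i=\beta_ih^i_{<t},\quad Y_i=\beta_i\Psi^i_t(\theta;h^i_{<t}).
$$

### 4.3 How hot can a market be?

Take $t=T$ and $q=1$ in (10). As $(a,\theta)$ varies, we get the same identity between the cumulant generating functions of the whole paths $U=\beta H$ and $u^i=\beta_ih^i$. In particular $\operatorname{Cov}U=\sum_iw_i\operatorname{Cov}u^i$, that is,

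$$
\beta\operatorname{Cov}H=\sum_i\beta_i\operatorname{Cov}h^i . \tag{11}
$$

The right side is positive definite because the traders are diffuse, so (11) determines $\beta$. Since also $U=\sum_iw_iu^i$,

$$
\sum_{i<j}w_iw_j\operatorname{Cov}(u^i-u^j)=W\sum_iw_i\operatorname{Cov}u^i-\operatorname{Cov}U=(W-1)\operatorname{Cov}U. \tag{12}
$$

Therefore $W\ge1$, and a herd has $W=1$.

Conversely, let $W=1$. By (12), with no signal we have $u^i=U+b^i$ for deterministic paths $b^i$. In the variable $u=\beta h$, the policy (2) does not involve $\beta$ and commutes with deterministic shifts. So $u^i-b^i$ has the law of $U$ on every branch of every signal. The first equality in (12) is algebraic and holds on that branch too. It gives $\operatorname{Cov}(u^i-u^j)=0$ there, and comparing means gives (7).

The same invariance shows that every herd has an Invisible Hand. Indeed, with $\tau=\sum_i\tau_i$, the path $\beta H$ is a fixed deterministic shift of $\beta_1h^1$.

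### 4.4 Markets colder than a herd

Now let $W>1$. Fix $t\ge2$ and $\theta$, and put $m=d(t-1)$.

The Laplace transforms $Z$ and $Z_i$ appearing in (10) are entire on $\mathbb C^{m+1}$. The function $\log|Z|-\sum_iw_i\log|Z_i|$ is real-analytic off the zero set of $Z\prod_iZ_i$, and the complement of that set is connected. The function vanishes near the origin, where (10) extends to holomorphic logarithms. Hence it vanishes identically, and by continuity $|Z|=\prod_i|Z_i|^{w_i}$ everywhere.

For the characteristic functions $\chi(\xi,\eta)=\mathbb E\,e^{\mathrm i(\xi\cdot X+\eta Y)}$ and $\chi_i$, this reads

$$
|\chi|=\prod_i|\chi_i|^{w_i}. \tag{13}
$$

Write $Y_i=\varphi_i(X_i)$ and let $\rho_i$ be the density of $X_i$. Then $\chi_i(\cdot,\eta)$ is the Fourier transform of $\rho_ie^{\mathrm i\eta\varphi_i}$, whose $L^2$ norm does not depend on $\eta$. Hölder's inequality and Plancherel's theorem give

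$$
\int|\chi(\xi,\eta)|^{2/W}d\xi\le\prod_i\Big(\int|\chi_i(\xi,\eta)|^2d\xi\Big)^{w_i/W}=C, \tag{14}
$$

with $C<\infty$ independent of $\eta$. As $|\chi|\le1$, the case $\eta=0$ shows that $X$ has a density $\rho\in L^2$.

Since $Y$ is a function of $X$, Plancherel's theorem applies to the market agent as well:

$$
(2\pi)^m\|\rho\|_2^2=\int|\chi(\xi,\eta)|^2d\xi\le C\sup_\xi|\chi(\xi,\eta)|^{2-2/W}.
$$

The exponent $2-2/W$ is positive. By (13) and $|\chi_i|\le1$, there are therefore $\delta>0$ and points $\xi_\eta$ such that

$$
|\chi_i(\xi_\eta,\eta)|\ge\delta\quad\text{for all }i\text{ and all }\eta\in\mathbb R. \tag{15}
$$

*Curvature is impossible.* Suppose that trader $i$ is analytic at date $t$ and $\varphi_i$ is not affine. For some unit vector $e$, the analytic function $\partial_e^2\varphi_i$ is not identically zero, so it is nonzero almost everywhere on its domain. We can therefore approximate $\rho_i$ in $L^1$ by linear combinations of indicators of closed cubes that have an edge parallel to $e$ and on which $\partial_e^2\varphi_i\ne0$.

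Van der Corput's lemma [18, Ch. VIII] states that $|\int_Ie^{\mathrm i\psi}|\le8(\min_I|\psi''|)^{-1/2}$ for a smooth real $\psi$ on an interval $I$. Applied along $e$, it bounds the contribution of each cube by $O(|\eta|^{-1/2})$, uniformly in $\xi$. Hence $\sup_\xi|\chi_i(\xi,\eta)|\to0$ as $\eta\to\infty$, contradicting (15). So $\varphi_i$ is affine.

*The slopes agree.* If $\varphi_i$ has slope $B^i$, then $|\chi_i(\xi,\eta)|=|\hat\rho_i(\xi+\eta B^i)|$. By (15) and the Riemann–Lebesgue lemma, $\xi_\eta+\eta B^i$ stays bounded. Thus $B^i=-\lim_{\eta\to\infty}\xi_\eta/\eta$, which does not depend on $i$. This is also the slope of $\Psi_t^i(\theta;\cdot)$, because $X_i$ and $Y_i$ carry the same factor $\beta_i$.

*The agent inherits the form.* Suppose all traders satisfy (5) with the slope $B=B_t(\theta)$. Putting $a=-qB$ in (10) gives $\log\mathbb E\,e^{q(Y-B\cdot X)}=q\beta\sum_iA^i_t(\theta)$. So $Y-B\cdot X=\beta\sum_iA_t^i(\theta)$ almost surely.

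### 4.5 The dichotomy

We have proved our main result.

> **Theorem 1.** Let a crowd of diffuse traders, with arbitrary dependence, have an Invisible Hand. Its temperature is determined by (11) and satisfies $\tau\le\sum_i\tau_i$.
>
> (a) Equality holds if and only if the crowd is a herd. Every herd has an Invisible Hand.
>
> (b) If $\tau<\sum_i\tau_i$, then all traders that are analytic at a date $t\ge2$ have Gorman form at that date, with the same slope $B_t$. If every trader is analytic at $t$, the Invisible Hand also has Gorman form there, with slope $B_t$ and $A_t=\sum_iA_t^i$.

The bound on $\tau$ and part (b) used less than equality of laws. It suffices that the agent matches the mean total position under every signal, and its covariance under no signal.

## 5 Independent traders

In this section the traders are independent on each branch and analytic at every date. They cannot form a herd, since their paths are not deterministic. By Theorem 1, an Invisible Hand can exist only if it and all the traders have Gorman form with common slopes.

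### 5.1 Policies in Gorman form

Let (5) hold at all dates. Backward induction in (2) shows that $F_t=\text{const}+\sum_{s<t}D_{ts}\cdot h_s$ at each node, where $D_{T+1,s}=0$ and

$$
\theta_t=\alpha_t+\gamma\mathbb E_tD_{t+1,t},\qquad D_{ts}=B_{ts}(\theta_t)+\gamma\mathbb E_tD_{t+1,s}. \tag{16}
$$

The policy is

$$
\pi_t=p_t\,e^{\beta(\theta_t\cdot h_t-\Psi_t(\theta_t;h_{<t}))}. \tag{17}
$$

The *effective signal* $\theta_t$ depends on the slopes but not on $A_t$ or $\beta$. It is therefore the same for everyone. Solving (16) for $\alpha_t$ shows that every deterministic sequence $(\theta_t)$ is the effective signal of some deterministic $\alpha$.

### 5.2 Matching temperatures

For $\gamma=1$ and a deterministic signal $a\in\mathbb R^{dT}$, the densities in (2) telescope, and the path has the law $P_a\propto e^{\beta a\cdot h}P$. For any other $\gamma$, Sect. 5.1 provides a deterministic signal that produces these same laws, for all traders and the agent at once. An Invisible Hand must therefore satisfy

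$$
P_a=P^1_a*\dots*P^n_a\quad\text{for all }a.
$$

Fix $e\in\mathbb R^{dT}$ and put $k_i(x)=\log\mathbb E\exp(x\,e\cdot h^i)$. The corresponding function for the agent is $\sum_ik_i$. Take $a=se$ and differentiate the cumulant generating function of $e\cdot H$. This gives

$$
\sum_ik_i'(x+\beta_is)=\sum_ik_i'(x+\beta s).
$$

Replace $x$ by $x-\beta s$ and differentiate $j$ times at $s=0$:

$$
\sum_i(\beta_i-\beta)^jk_i^{(j+1)}(x)=0,\qquad j\ge1. \tag{18}
$$

For $j=1$ and $x=0$, as $e$ varies, this is

$$
\sum_i(\beta_i-\beta)\operatorname{Cov}h^i=0. \tag{19}
$$

Differentiating (18) in $x$ gives $\sum_i(\beta_i-\beta)^jk_i^{(n+1)}=0$ for $j=1,\dots,n$. By Vandermonde's determinant, $\sum_{i:\beta_i=\beta'}k_i$ is a polynomial for each $\beta'\ne\beta$.

We now use two classical theorems [19]. By Marcinkiewicz's theorem, a law with a polynomial cumulant generating function is normal. By Cramér's theorem, independent summands of a normal variable are normal. Since $e$ is arbitrary, $P^i$ is Gaussian whenever $\beta_i\ne\beta$.

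### 5.3 Sufficiency

Conversely, assume Gorman form with common slopes, Eq. (19), and that $P^i$ is Gaussian whenever $\beta_i\ne\beta$. Take $P=P^1*\dots*P^n$.

Suppose first that all $\beta_i=\beta$. Conditioning on the joint past shows that the agent has $\Psi_t=\sum_iA_t^i+B_t\cdot H_{<t}$. By (17), under any signal the cumulant generating function of $H_t$ given the joint past is

$$
\xi\mapsto\beta\big[\Psi_t(\theta_t+\tau\xi;H_{<t})-\Psi_t(\theta_t;H_{<t})\big].
$$

This is exactly that of the agent's policy.

Otherwise some trader is Gaussian, so the common slopes are linear: $B_{ts}(\theta)=\Phi_{ts}^\top\theta$. By (5), the innovations $\varepsilon_t^i=h^i_t-\sum_{s<t}\Phi_{ts}h^i_s$ are then independent over both $t$ and $i$. The agent has the same slopes and the innovations $\sum_i\varepsilon^i_t$. Eq. (19) implies $\sum_i(\beta_i-\beta)\operatorname{Cov}\varepsilon_t^i=0$.

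The policy (17) tilts $\varepsilon_t^i$ by $e^{\beta_i\theta_t\cdot\varepsilon}$. If $\beta_i\ne\beta$, the innovation is Gaussian and the tilt only shifts its mean, by $\beta_i\operatorname{Cov}(\varepsilon^i_t)\theta_t$. Replacing every $\beta_i$ by $\beta$ therefore leaves the law of the sum unchanged. A common tilt commutes with convolution, so the sum follows the agent's policy.

> **Theorem 2.** Independent diffuse traders that are analytic at every date have an Invisible Hand with inverse temperature $\beta$ if and only if all three conditions hold:
>
> (i) they have Gorman form with a common slope at every date;
>
> (ii) every trader with a non-Gaussian no-signal law has $\beta_i=\beta$;
>
> (iii) $\sum_i(\beta_i-\beta)\operatorname{Cov}h^i=0$.

Non-Gaussian examples exist. Take a common $\beta$ and the no-signal dynamics $h^i_t=\Phi h^i_{t-1}+\varepsilon^i_t$, with a common $\Phi$ and independent errors having bounded, compactly supported densities.

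## 6 Mean-variance traders

For the trader (6), put

$$
K=R+\beta M,\qquad Q=R+2\beta M+2\beta\lambda\Sigma .
$$

### 6.1 Fees and short-sale constraints

Appendix B shows that a mean-variance trader is analytic at date $T$, and that it has Gorman form there only if it is frictionless. A single trader with a friction thus rules out case (b) of Theorem 1.

> **Theorem 3.** Suppose a crowd contains a mean-variance trader that pays a nonzero proportional fee or is long-only. The other traders may be arbitrary diffuse traders. Then an Invisible Hand exists if and only if the crowd is a herd, and in that case $1/\beta=\sum_i1/\beta_i$.

In particular, two *identical* traders that pay a fee and err independently do not add up to any free-energy agent.

### 6.2 Frictionless traders

Without frictions, the no-signal free energies are quadratic. The kernel $p_t$ is Gaussian, with some covariance $S_t$ and mean $\Phi_th_{t-1}+\text{const}$, where $\Phi_t=S_tK$. So Gorman form holds, with slope $\Phi_t^\top\theta$ on $h_{t-1}$.

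Both cases of Theorem 1 force the matrices $\Phi_t$, $t\ge2$, to be the same for all traders. Since $\Phi_T=Q^{-1}K$, traders that differ only in risk aversion never add up.

For one asset and $T\ge3$ we can be explicit. Gaussian integration in (1) gives $S_t^{-1}=Q+\gamma R-\gamma K^2S_{t+1}$ for $t<T$. Hence

$$
\frac1{\Phi_T}=\frac QK,\qquad\frac1{\Phi_t}=\frac{Q+\gamma R}K-\gamma\Phi_{t+1}.
$$

Agreement of $\Phi_T$ and $\Phi_{T-1}$ means that $Q/K$ and $R/K$ are common to all traders. Equivalently, the triples $(R_i,\beta_iM_i,\beta_i\lambda_i\Sigma_i)$ are proportional. Then all the $\Phi_t$ agree, and $S_t^i=\Phi_t\sigma_i^2$ with $\sigma_i=K_i^{-1/2}$.

In this case, let the innovations be jointly Gaussian and independent over time, with a correlation matrix $(\varrho_{ij})$ such that $V=\sum_{i,j}\varrho_{ij}\sigma_i\sigma_j>0$. The total innovation has variance $\Phi_tV$. By (17), a signal shifts its mean by $\Phi_t\theta_t\sum_i\beta_i\sigma_i^2$. This is the policy of a Gaussian agent with the same slopes and

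$$
\beta=\frac{\sum_i\beta_i\sigma_i^2}{\sum_{i,j}\varrho_{ij}\sigma_i\sigma_j}. \tag{20}
$$

> **Corollary.** Let $d=1$ and $T\ge3$. Frictionless mean-variance traders have an Invisible Hand under some dependence if and only if their triples $(R_i,\beta_iM_i,\beta_i\lambda_i\Sigma_i)$ are proportional. Every value (20) with $V>0$ is then attained.

For identical traders with pairwise correlation $\varrho\in(-1/(n-1),1]$, Eq. (20) becomes $\beta=\beta_1/(1+(n-1)\varrho)$. This covers the whole range $0<\tau\le n\tau_1$ allowed by Theorem 1.

## 7 Does a large crowd help?

One might hope that these obstructions average out. Let $\gamma=1$, and take $n\ge1$ diffuse traders that do not have Gorman form with a common slope at date $t$. Choose a $\theta$ for which this form fails.

Consider a signal that equals a deterministic $a$ before date $t$ and is zero after it. At date $t$ it is revealed to be $\theta$, $\theta'$ or $0$, with probabilities $q$, $\epsilon$ and $1-q-\epsilon$. By (2), the law of $h^i_{<t}$ is the exponential tilt appearing in

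$$
\Lambda(a,q,\epsilon)=\sum_i\tau_i\log\mathbb E\exp\Big(\beta_i\big[a\cdot h^i_{<t}+q\Psi^i_t(\theta;h^i_{<t})+\epsilon\Psi_t^i(\theta';h^i_{<t})\big]\Big).
$$

So $\nabla_a\Lambda$ is the mean total position before date $t$.

First let $\epsilon=0$. The Hessian of $\Lambda$ in $(a,q)$ is positive definite. Otherwise some nonzero $(e,r)$ would make $e\cdot h^i_{<t}+r\Psi^i_t(\theta;h^i_{<t})$ constant for every $i$. Diffuseness excludes $r=0$, and the choice of $\theta$ excludes $r\ne0$.

By the inverse function theorem, there are two points $(a,q)$, with $0<q<1$, that have the same $\nabla_a\Lambda$ and different $\partial_q\Lambda$. Writing $\tilde{\mathbb E}$ for the tilted expectations,

$$
\partial_q\Lambda=\sum_i\tilde{\mathbb E}\,\Psi^i_t(\theta;h^i_{<t})=\int_0^1\theta\cdot\sum_i\tilde{\mathbb E}\,\nabla_\theta\Psi^i_t(s\theta;h^i_{<t})\,ds .
$$

Hence, for some $\theta'=s\theta$, the mean total response to $\theta'$ differs between the two points. By continuity this persists for small $\epsilon>0$. The implicit function theorem lets us adjust one of the vectors $a$ so that $\nabla_a\Lambda$ still agrees.

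We have found two branches with the same mean total positions before date $t$, the same signal from date $t$ on, and different mean total positions at date $t$. The crowd remembers its past forecasts through the distribution of holdings among its members.

Now take $N$ independent copies of each trader. On each branch, the total divided by $N$ converges in $L^1$ to these means. A single agent has the same conditional mean $\nabla_\theta\Psi_t(\theta';H_{<t})$ on both branches. If this function is $L$-Lipschitz, its two means at date $t$ differ by at most $L\,\mathbb E|H_{<t}-H'_{<t}|$, where $H$ and $H'$ are its paths on the two branches. If the agent matches the per capita limits, this bound is $o(N)$. The difference to be matched is of order $N$.

> **Theorem 4.** Let $\gamma=1$, and take $N$ independent copies of each of finitely many diffuse traders that lack Gorman form with a common slope at date $t$. No sequence of agents has both of the following properties:
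>
> (i) on every branch, its position divided by $N$ has the same $L^1$ limit as the crowd's total divided by $N$;
>
> (ii) for every $\theta$, its mean policy $\nabla_\theta\Psi_t(\theta;\cdot)$ is Lipschitz uniformly in $N$.

This applies, for example, to $N$ independent copies of one mean-variance trader that pays a fee.

## 8 Discussion and future directions

### 8.1 Fitting one signal and predicting another

We require one agent to work for all signals. This is what is needed if an inferred reward is to predict the response to a new signal. Our results do not exclude a good fit under one fixed signal process. They also do not test HF's Geometric Mean Reversion equation as a statistical model of prices.

### 8.2 Feedback through prices

Like Gorman's theorem, ours concerns demand. Each trader accounts for its own impact, but the random errors of others do not move its signal. Allowing this feedback turns the crowd into a game, which we have not analyzed.

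### 8.3 What remains open

For general dependent traders, Theorem 1(b) is only a necessary condition. We have full characterizations in Theorems 2 and 3 and in the Corollary. Different discount factors would break the derivation of (8), and positions on a lattice would break (14). Both cases need new arguments.

## 9 Summary

The existence of a free-energy agent that sums all traders is a strong hypothesis. For diffuse traders with analytic free energies, it requires either perfect herding or a common Gorman form. A single mean-variance trader with a fee or a short-sale constraint leaves only herding. When the agent exists, its temperature is given by (11), and reflects the correlation of the traders' errors as well as their rationality.

## Appendix A: Mean-variance traders are diffuse

Write $x=h_{t-1}$, $h=h_t$ and $v=h-x$. Let $f_t(x)$ be $\beta$ times the no-signal free energy, and put $\tilde f_t(x)=f_t(x)-\frac\beta2x\cdot Mx$. Since $2h\cdot Mv=v\cdot Mv+h\cdot Mh-x\cdot Mx$, Eq. (1) becomes

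$$
e^{\tilde f_t(x)}=\int_{\mathcal C}\pi_0(v)\exp\Big(-\beta\big[\lambda h\cdot\Sigma h+\tfrac12v\cdot Mv+\tfrac{1-\gamma}2h\cdot Mh+\operatorname{fee}(v)\big]+\gamma\tilde f_{t+1}(h)\Big)dh .
$$

Marginals of log-concave functions are log-concave (Prékopa's theorem, see [20]). By backward induction, $\tilde f_t$ is finite, concave and nonpositive on $\mathbb R^d$. Restricting the integral to $[0,1]^d$ gives $\tilde f_t(x)\ge-C(1+|x|^2)$. By concavity, the local Lipschitz constant of $\tilde f_t$ is therefore $O(1+|x|)$.

The no-signal kernel is

$$
p_t(h\mid x)\propto e^{h\cdot Kx-\beta\operatorname{fee}(h-x)}\,m_t(h),\qquad m_t=1_{\mathcal C}\,g\,e^{\gamma f_{t+1}},\qquad g(h)=e^{-\frac12h\cdot Qh+\ell\cdot h}, \tag{A.1}
$$

where $\ell$ is $R$ times the prior mean. The function $m_te^{-\beta\operatorname{fee}}$ equals $e^{-\frac12h\cdot Rh}$ times a log-concave function, and so do its exponential tilts. By the Brascamp–Lieb inequality [20], a probability density of this form has covariance at most $R^{-1}$. Hence the log-Laplace transform $\kappa_t$ of $m_te^{-\beta\operatorname{fee}}$ has a bounded Hessian.

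Using $|\operatorname{fee}(h-x)-\operatorname{fee}(h)|\le C|x|$, we get

$$
\mathbb E[e^{\xi\cdot h_t}\mid h_{t-1}=x]\le e^{C|x|+\kappa_t(Kx+\xi)-\kappa_t(Kx)}\le e^{C_\xi(1+|x|)} .
$$

Iterating backward shows that the path has all exponential moments.

For $h\in\mathcal C$, the cube $h+[0,1]^d$ lies in $\mathcal C$, and $\log p_t(\cdot\mid x)$ varies on it by at most $C(1+|h|+|x|)$. The cube has probability at most one, so $p_t(h\mid x)\le e^{C(1+|h|+|x|)}$. The density $\rho$ of $h_{\le t}$ thus satisfies $\int\rho^2=\mathbb E\,\rho(h_{\le t})<\infty$.

## Appendix B: Frictions destroy the Gorman form

By (A.1), with $x=h_{T-1}$,

$$
\beta\Psi_T(\theta;x)=\log\frac{L(\theta,x)}{L(0,x)},\qquad L(\theta,x)=\int_{\mathcal C}e^{\beta\theta\cdot h+h\cdot Kx-\beta\operatorname{fee}(h-x)}g(h)\,dh .
$$

### B.1 Analyticity

Let $x$ be interior to $\mathcal C$, and split the integral according to the signs of $h_k-x_k$. The fee is linear on each piece. Substitute $h_k=x_k\pm y_k$, with $y_k>0$, on unbounded ranges. Substitute $h_k=x_ky_k$, with $0<y_k<1$, on the range $[0,x_k]$.

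Each piece becomes an integral over a fixed domain. Its integrand is entire in $x$ and has Gaussian decay in the unbounded variables, locally uniformly in $x$. So $L(\theta,\cdot)$ is positive and real-analytic on the interior of $\mathcal C$, and the trader is analytic at date $T$.

### B.2 A fee without constraints

Let $\mathcal C=\mathbb R^d$, and let $\kappa$ be the log-Laplace transform of $g\,e^{-\beta\operatorname{fee}}$. The substitution $h=x+v$ gives

$$
\beta\Psi_T(\theta;x)=\beta\theta\cdot x+\kappa(\beta\theta-Gx)-\kappa(-Gx),\qquad G=Q-K=\beta(M+2\lambda\Sigma)\succ0 .
$$

If this is affine in $x$ for every $\theta$, then $\kappa$ has a constant Hessian. So $g\,e^{-\beta\operatorname{fee}}$ is proportional to a Gaussian density. This is impossible for a nonzero fee, which has a kink.

### B.3 A long-only trader

Let $\mathcal C=[0,\infty)^d$, with any fee, and abbreviate $p_x=p_T(\cdot\mid x)$. Take interior points $x\ne x'$ with midpoint $\bar x$. If every $\Psi_T(\theta;\cdot)$ were affine, uniqueness of Laplace transforms would give

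$$
p_x*p_{x'}=p_{\bar x}*p_{\bar x}. \tag{B.1}
$$

Both sides are continuous functions. Evaluate them at a point $z$ with $0<z_k<\min(x_k,x_k')$ for all $k$. Only positions in the box $[0,z]$ contribute, and these are reached by selling every asset. On this box $p_x(h)\propto e^{h\cdot Kx}\tilde g(h)$, with $\tilde g(h)=g(h)e^{\beta\nu^-\cdot h}$, and similarly for $x'$ and $\bar x$.

Put $\zeta=K(x-x')/2\ne0$. By the symmetry $h\leftrightarrow z-h$, the ratio of the two sides of (B.1) is a constant independent of $z$ times

$$
\frac{\int_{[0,z]}\cosh\big((2h-z)\cdot\zeta\big)\,\tilde g(h)\tilde g(z-h)\,dh}{\int_{[0,z]}\tilde g(h)\tilde g(z-h)\,dh}.
$$

This quotient exceeds one and tends to one as $z\to0$. It is therefore not constant, which contradicts (B.1).
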